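\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{atheorem}{Theorem}[section]
\newtheorem{aproposition}[atheorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cpi}{\mathcal{C}_\pi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Why Read the Clock? A Short Proof That Hiding Time\\ Is Cheap in Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow matching model that is not told the time pays an extra loss, the \emph{time-blindness gap}. Helbling et al.\ proved that for Gaussian data with $k$ spikes in dimension $d$, this gap is an $O(1/(d-k))$ fraction of the loss that remains when time is known. Their proof builds a time estimator, substitutes it into the optimal velocity, and controls the error through chi-square moments, separately on the signal and noise subspaces. We give a shorter proof that needs none of these steps. Each residual coordinate supplies one bounded measurement of time. The errors of these measurements stay orthogonal after multiplication by the observation, so the rate follows from Pythagoras' theorem. We obtain the full result with an explicit constant, and a few more lines extend it to arbitrary covariance matrices.
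\end{abstract}

\section{Introduction}

Flow matching~\citep{lipman,albergo} trains a generative model by regressing the velocity of a path from noise to data on the current position and time. Surprisingly, the time input can often be deleted with little harm~\citep{sun}. \citet{helbling} explain this by comparing two losses: the \emph{coupling variance} $\Cpi$, which every model pays, and the \emph{time-blindness gap} $\Delta$, which is added when time is hidden. Their main theorem states that $\Delta/\Cpi=O(1/(d-k))$ under a spiked covariance model. The reason is that the $d-k$ directions without signal act as a clock.

Their proof reads this clock: it estimates the time from the residual energy of the observation $z$. The resulting velocity error involves the product of $\|z\|^2$ and the squared error of the energy statistic. These two factors are unbounded and dependent, and the moment calculations in their proof are there to handle the product. We show that this work can be avoided. We work directly with the posterior variance that defines $\Delta$, use a bounded statistic, and observe that the dependence does not affect any cross term.

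Our contributions are the following.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A short proof of the relative bound.} We prove the main theorem of~\citep{helbling} from scratch (Theorem~\ref{thm:informal}). The proof constructs no time estimator, treats all $d$ velocity coordinates alike, and uses no moment of $z$ above the second.
\item \textbf{An explicit constant and general spectra.} The constant depends on the spikes only through the mean eigenvalue of the data covariance. The same argument bounds the gap for an arbitrary covariance (Proposition~\ref{prop:general}).
\end{enumerate}

\section{Problem Setup}
\label{sec:setup}

\paragraph{Flow matching with and without time.}
Let the noise $\varepsilon\sim\mathcal N(0,I_d)$, the data $x$ and the time $t$ be independent. The observation and the regression target are
\[
z=(1-t)\varepsilon+tx,\qquad u=x-\varepsilon .
\]
For a random vector, $\Var$ denotes the sum of the variances of its coordinates. As in~\citep{helbling}, define
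\[
\Cpi:=\E\bigl[\Var(u\mid z,t)\bigr],\qquad
\Delta:=\E\bigl[\Var\bigl(\E[u\mid z,t]\bigm| z\bigr)\bigr].
\]
The least mean squared error in predicting $u$ from $(z,t)$ is $\Cpi$. By the law of total variance, the least error from $z$ alone is $\Cpi+\Delta$.

\paragraph{Spiked covariance model.}
The data are $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=U\Lambda U^\top+\sigma^2I_d$. Here $\sigma>0$, the matrix $U$ has $k<d$ orthonormal columns, and $\Lambda$ is diagonal with entries in $[0,\lambda_{\max}]$. A rotation changes neither $\Cpi$ nor $\Delta$, so we take
\begin{equation}\label{eq:model}
\Sigma=\operatorname{diag}(S_1,\dots,S_d),\qquad
S_i\ge\sigma^2\ \text{ for all } i,\qquad
S_j=\sigma^2\ \text{ for } j>k .
\end{equation}

\paragraph{The time interval.}
Given $t$, a residual coordinate $z_j$, $j>k$, has variance $(1-t)^2+t^2\sigma^2$. This function is stationary at $t^*:=1/(1+\sigma^2)$. As in the formal statement of~\citep[Theorem~B.5]{helbling}, the time lies in a closed interval $I\subset(0,1)$ with $t^*\notin I$. That statement takes $t$ uniform on $I$; we allow any law on $I$.

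\section{Orthogonality Controls the Time-Blindness Gap}
\label{sec:main}

\subsection{The Noise Subspace Carries a Bounded Clock}

The variance of a centered Gaussian variable determines the mean of its cosine. Hence the $d-k$ measurements $\cos(\sqrt{t^*}\,z_j)$, $j>k$, have a common conditional mean $p(t)$, whose derivative does not vanish on $I$. Their errors
\[
\xi_j:=\cos(\sqrt{t^*}\,z_j)-p(t)
\]
have two useful properties. First, $|\xi_j|\le2$. Second, the random vectors $\xi_jz$ are pairwise orthogonal in $L^2$. Indeed, $\|z\|^2$ is a sum of terms that each involve one coordinate, and given $t$ such a term is independent of all but at most one of the errors.

\subsection{Pythagoras' Theorem Gives the Rate}

\begin{theorem}[Relative cost of hiding time; informal]\label{thm:informal}
In the setting of Section~\ref{sec:setup},
\[
\frac{\Delta}{\Cpi}=O\!\left(\frac1{d-k}\right),
\]
with a constant that depends only on $I$, $\sigma^2$ and an upper bound for $\tr\Sigma/d$.
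(Appendix~\ref{app:proof} gives the constant and the complete proof.)
\end{theorem}

Since $\tr\Sigma/d\le\sigma^2+\lambda_{\max}$, this contains Theorem~2 of~\citep{helbling} (formally, their Theorem~B.5), uniformly over all $0\le k<d$.

The argument is one chain of inequalities. The optimal velocity has coordinates $\alpha_i(t)z_i$, and each slope $\alpha_i$ moves at most a constant $K$ times as fast as $p$. Therefore
\[
\Delta\;\le\;K^2\,\E\bigl[\|z\|^2\Var(p(t)\mid z)\bigr]
\;\le\;K^2\,\E\Bigl\|\frac1{d-k}\sum_{j>k}\xi_jz\Bigr\|^2
\;\le\;\frac{4K^2\,\E\|z\|^2}{d-k},
\]
and both $\E\|z\|^2$ and $\Cpi$ are of order $d$.

\paragraph{Arbitrary spectra.}
The measurements need not be identically distributed. An eigendirection of variance $S_j$ is a clock that stalls at time $1/(1+S_j)$. Weighting each clock by the signed distance of this time from $I$ bounds the gap for any $\Sigma$, with $d-k$ replaced by
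\[
N:=\sum_{j=1}^d\dist\Bigl(\frac1{1+S_j},\,I\Bigr)^2
\]
(Proposition~\ref{prop:general}). Signal directions count as well. For example, the numerical study in~\citep[Appendix~C.5]{helbling} has eigenvalues $10$ and $0.01$ and $I=[0.15,0.85]$. Every distance then exceeds $0.05$, so $N\ge d/400$ and $\Delta/\Cpi=O(1/d)$ uniformly in $k$.

\section{Related Work}

\paragraph{The original proof.}
The theorem is due to \citet{helbling}, and theirs is the only earlier proof we know. We keep their idea of a residual clock with nonvanishing derivative. We also keep their use of Gaussian regression to show that the slopes are Lipschitz and that $\Cpi=\Omega(d)$; our Step~1 rederives these facts from one determinant. The difference is in the bound on $\Delta$, their Proposition~B.3. There the residual energy is clipped to the range of the clock, the clock is inverted, and the resulting estimate is substituted into the optimal velocity. The error is then split into a signal part, handled by independence, and a noise part, handled by the second and third central moments of a chi-square variable. Here a comparison of two variances replaces the clipping, inversion and substitution. One orthogonality relation replaces the split and the moment calculations. For anisotropic data, they bound the error of the time estimate but do not prove a bound on the gap.

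\paragraph{Posterior concentration and blind denoising.}
Studying hidden time through its posterior variance goes back at least to \citet{sun}, who approximate that variance and the induced target error for a single data point. \citet{kadkhodaie} and \citet{sahraee} establish concentration of the noise-level posterior for low-dimensional data, and \citet{shen} determines minimax rates for estimating the noise level. We use none of these results.

\paragraph{Measuring variance by characteristic functions.}
Recovering a noise scale from an empirical characteristic function is an established technique in deconvolution~\citep{butucea} and volatility estimation~\citep{todorov}. We borrow the statistic because it is bounded. Comparing variances through two independent copies is a textbook device.

\section{Discussion}

To bound the cost of hiding time, it is enough to have many bounded measurements whose means move with time and whose errors are orthogonal in the relevant inner product. One never has to convert them into a time estimate. Like the original proof, ours relies on Gaussian data and independent coupling, which make the optimal velocity linear and the coordinates conditionally independent. It does not address non-Gaussian data or optimal transport couplings, and we have not optimized the constant.

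\begin{thebibliography}{9}

\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo}
M.~S. Albergo and E.~Vanden-Eijnden.
Building normalizing flows with stochastic interpolants.
In \emph{ICLR}, 2023.

\bibitem[Butucea and Matias(2005)]{butucea}
C.~Butucea and C.~Matias.
Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model.
\emph{Bernoulli}, 11(2):309--340, 2005.

\bibitem[Helbling et~al.(2026)]{helbling}
A.~Helbling, S.~Gutierrez Hernandez, B.~Hoover, D.~H. Chau, and P.~Ram.
What time is it? How data geometry makes time conditioning optional for flow matching.
arXiv:2605.08344, 2026.

\bibitem[Kadkhodaie et~al.(2026)]{kadkhodaie}
Z.~Kadkhodaie, A.-A. Pooladian, S.~Chewi, and E.~Simoncelli.
Blind denoising diffusion models and the blessings of dimensionality.
arXiv:2602.09639, 2026.

\bibitem[Lipman et~al.(2023)]{lipman}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
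Flow matching for generative modeling.
In \emph{ICLR}, 2023.

\bibitem[Sahraee-Ardakan et~al.(2026)]{sahraee}
M.~Sahraee-Ardakan, M.~Delbracio, and P.~Milanfar.
The geometry of noise: Why diffusion models don't need noise conditioning.
arXiv:2602.18428, 2026.

\bibitem[Shen(2026)]{shen}
Z.~Shen.
A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample.
arXiv:2609.33008, 2026.

\bibitem[Sun et~al.(2025)]{sun}
Q.~Sun, Z.~Jiang, H.~Zhao, and K.~He.
Is noise conditioning necessary for denoising generative models?
arXiv:2502.13129, 2025.

\bibitem[Todorov and Tauchen(2012)]{todorov}
V.~Todorov and G.~Tauchen.
The realized Laplace transform of volatility.
\emph{Econometrica}, 80(3):1105--1127, 2012.

\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:main}: Bounding the Gap by Orthogonality}

\subsection{The Relative Bound under Spiked Covariance}
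\label{app:proof}

\begin{atheorem}[Relative cost of hiding time]\label{thm:formal}
Let $\varepsilon\sim\mathcal N(0,I_d)$, $x\sim\mathcal N(0,\Sigma)$ and $t$ be independent, with $\Sigma$ as in~\eqref{eq:model} and $k<d$. Suppose that $t$ takes values in a closed interval $I\subset[\tau,1-\tau]$, where $\tau>0$ and $\delta:=\dist(t^*,I)>0$. Then
\[
\frac{\Delta}{\Cpi}\;\le\;
\frac{11\,\max(1,\tr\Sigma/d)}{\tau^4\,\delta^2\,\min(1,\sigma^2)}\cdot\frac1{d-k}.
\]
\end{atheorem}

\begin{proof}
\textbf{Step 1: Regress the velocity on the position.}
Given $t$, the pairs $(z_i,u_i)$ are independent centered Gaussian vectors with covariance matrices
\[
\begin{pmatrix}r_i&c_i\\ c_i&1+S_i\end{pmatrix},
\qquad r_i:=(1-t)^2+t^2S_i,\qquad c_i:=(1+S_i)t-1 .
\]
The map $(\varepsilon_i,x_i)\mapsto(z_i,u_i)$ has determinant $1$, so $(1+S_i)r_i-c_i^2=S_i$. With $\alpha_i:=c_i/r_i$, Gaussian regression gives
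\[
\E[u_i\mid z,t]=\alpha_i(t)z_i,\qquad \Var(u_i\mid z,t)=S_i/r_i\ge\min(1,S_i),
\]
where we used $r_i\le\max(1,S_i)$. Thus $\Cpi\ge\sum_i\min(1,S_i)$. Since $r_i'=2c_i$, on $I$ we also have
\[
|\alpha_i'|=\frac{|S_i-c_i^2|}{r_i^2}\le\frac{S_i+c_i^2}{r_i^2}=\frac{1+S_i}{r_i}\le\frac1{\tau^2}.
\]

\textbf{Step 2: Compare every slope with a bounded clock.}
For $j>k$, the Gaussian characteristic function gives
\[
p(t):=\E\bigl[\cos(\sqrt{t^*}\,z_j)\bigm| t\bigr]=e^{-t^*r_j/2}\ge e^{-1/2},
\qquad p'(t)=(t^*-t)\,p(t),
\]
and $p$ does not depend on $j$. So $|p'|\ge\delta/\sqrt e$ on $I$. Put $K:=\sqrt e/(\tau^2\delta)$. By the mean value theorem,
\[
|\alpha_i(s)-\alpha_i(s')|\le\tau^{-2}|s-s'|\le K\,|p(s)-p(s')|\qquad(s,s'\in I).
\]
A variance is half the mean squared difference of two independent copies. Drawing $s,s'$ independently from the law of $t$ given $z$ therefore yields $\Var(\alpha_i(t)\mid z)\le K^2\Var(p(t)\mid z)$. Hence
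\begin{equation}\label{eq:compare}
\Delta=\sum_{i=1}^d\E\bigl[z_i^2\Var(\alpha_i(t)\mid z)\bigr]
\le K^2\,\E\bigl[\|z\|^2\Var(p(t)\mid z)\bigr].
\end{equation}

\textbf{Step 3: Apply Pythagoras' theorem.}
For $j>k$ let $\xi_j:=\cos(\sqrt{t^*}\,z_j)-p(t)$, so that $|\xi_j|\le2$. We claim that
\begin{equation}\label{eq:orth}
\E\bigl[\|z\|^2\xi_j\xi_l\bigr]=\sum_{i=1}^d\E\bigl[z_i^2\xi_j\xi_l\bigr]=0\qquad(j\ne l).
\end{equation}
In each term, one of $j,l$ differs from $i$. Given $t$, the corresponding error has mean zero and is independent of the product of the other two factors, so the term vanishes.

Write $m:=d-k$. The average of the $m$ cosines is a function of $z$, and no function of $z$ predicts $p(t)$ better than the conditional mean. So $\Var(p(t)\mid z)\le\E\bigl[(\frac1m\sum_{j>k}\xi_j)^2\bigm| z\bigr]$. By~\eqref{eq:compare} and~\eqref{eq:orth},
\[
\Delta\le\frac{K^2}{m^2}\,\E\Bigl[\|z\|^2\Bigl(\sum_{j>k}\xi_j\Bigr)^2\Bigr]
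=\frac{K^2}{m^2}\sum_{j>k}\E\bigl[\|z\|^2\xi_j^2\bigr]
\le\frac{4K^2}{m}\,\E\|z\|^2 .
\]
Finally, $\E\|z\|^2=\E[(1-t)^2d+t^2\tr\Sigma]\le\max(d,\tr\Sigma)$. Divide by $\Cpi\ge d\min(1,\sigma^2)$ and use $4e<11$.
\end{proof}

This completes the proof of the main theorem. The two remaining subsections are supplements.

\subsection{Extension to Arbitrary Covariance}

\begin{aproposition}[Every eigendirection is a clock]\label{prop:general}
Let $\varepsilon\sim\mathcal N(0,I_d)$, $x\sim\mathcal N(0,\Sigma)$ and $t$ be independent, where $\Sigma$ is any covariance matrix, with eigenvalues $S_1,\dots,S_d$. Let $t$ take values in a closed interval $I\subset[\tau,1-\tau]$, $\tau>0$. Put $t_j:=1/(1+S_j)$ and suppose that $N:=\sum_j\dist(t_j,I)^2>0$. Then
\[
\Delta\le\frac{11\max(d,\tr\Sigma)}{\tau^4N},\qquad
\Cpi\ge\sum_{i=1}^d\min(1,S_i).
\]
\end{aproposition}

\begin{proof}
In an eigenbasis of $\Sigma$, Step~1 is unchanged. Let $a_j:=\dist(t_j,I)$ if $t_j$ lies to the right of $I$, and $a_j:=-\dist(t_j,I)$ otherwise. Then $a_j(t_j-t)\ge a_j^2$ on $I$. As in Step~2, the function $p_j(t):=\E[\cos(\sqrt{t_j}\,z_j)\mid t]$ satisfies $p_j\ge e^{-1/2}$ and $p_j'=(t_j-t)p_j$. So $p:=\sum_ja_jp_j$ has $p'\ge N/\sqrt e$ on $I$, and~\eqref{eq:compare} holds with $K=\sqrt e/(\tau^2N)$. The errors $\xi_j:=\cos(\sqrt{t_j}\,z_j)-p_j(t)$ satisfy~\eqref{eq:orth} for the same reason as before. Predicting $p(t)$ by $\sum_ja_j\cos(\sqrt{t_j}\,z_j)$ gives
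\[
\Delta\le K^2\sum_ja_j^2\,\E\bigl[\|z\|^2\xi_j^2\bigr]
\le4K^2N\,\E\|z\|^2
\le\frac{4e\max(d,\tr\Sigma)}{\tau^4N}.\qedhere
\]
\end{proof}

\subsection{The Companion Identifiability Bound}

Theorem~1 of~\citep{helbling} concerns the accuracy of their time estimator. We did not need it, but for completeness we record their argument with a constant, under the hypotheses of Theorem~\ref{thm:formal}. Let $q(t):=(1-t)^2+t^2\sigma^2$ and $Q:=\frac1m\sum_{j>k}z_j^2$. Define $\hat t\in I$ by requiring $q(\hat t)$ to be the point of the interval $q(I)$ nearest to $Q$. Since $|q'|\ge2(1+\sigma^2)\delta$ on $I$,
\[
2(1+\sigma^2)\delta\,|\hat t-t|\le|q(\hat t)-q(t)|\le|Q-q(t)|.
\]
Given $t$, the variable $Q$ has mean $q(t)$ and variance $2q(t)^2/m\le2(1+\sigma^2)^2/m$. Hence $\E[(\hat t-t)^2\mid t]\le1/(2\delta^2m)$, and Markov's inequality gives $\hat t=t+O_p(1/\sqrt{d-k})$.

\end{document}
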